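# THE PRICE OF SELECTING AN EQUIPARTITION IN VARIANCE FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random design Gaussian regression model is studied in which the regression function and the log-variance are piecewise polynomials on equipartitions into at most $K$ and $L$ intervals. The design density is bounded away from zero and infinity, and the true coefficients are at most half of a fixed bound used in fitting. For $L\le\sqrt n$ and $K\le n/\log^2n$, the minimax squared $\mathbb L_p$ risk for the variance function is shown to be of order $(L+L^{2-4/p})/n$. Not knowing the partition thus has a polynomial price exactly when $p>4$. Penalized likelihood pays more. For fixed $K$ and $L\ge7$, its maximal squared sup-norm risk is of order $\min(1,L^{5/2}/n)$ under the best nonrandom penalty, and of order $\min(1,L^3\log n/n)$ under the BIC penalty.

*2020 Mathematics Subject Classification*: 62G08, 62C20, 11B57.

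*Key words and phrases*: Bayes Information Criterion, Farey fractions, heteroscedastic regression, minimax lower bound, model selection, penalized likelihood.

**I. Introduction.** In the heteroscedastic regression model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

one can estimate $\sigma^2$ by fitting piecewise polynomials to $m$ and $\log\sigma^2$ on $k$ and $l$ equal intervals, letting the data choose $k\le K$ and $l\le L$. Ledwina and Mielniczuk (2010) make this choice by the Bayes Information Criterion (BIC). For a fixed list of models and a fixed distribution on it, they prove that the selection is consistent and that $E\sup_x[\hat\sigma^2(x)-\sigma^2(x)]^2\to0$ (their Corollaries 1 and 2). Their simulations use lists that grow with $n$, which their theory does not cover (their Remark 5). We determine how fast $L$ may grow if the second conclusion is to hold uniformly over the list.

For quadratic, Hellinger and Kullback–Leibler losses, choosing among equipartitions costs little. See Barron et al. (1999) and Birgé and Rozenholc (2006), and for heteroscedastic regression Gendre (2008) and Saumard (2013). In quadratic loss, penalties based on dimension can lose a constant factor (Arlot (2010)), and consistent selection loses an unbounded one (Yang (2005)). Minimax rates for Hölder variance functions under random design are given by Shen et al. (2020).

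For stronger norms, the closest work is that of Goldenshluger (2009). In the white noise model he showed that the cost of selecting from a family of functions in $\mathbb L_p$, $p>2$, depends on the family, and he constructed a family for which it is large. He also pointed out that this does not settle the question for concrete families of estimators. Maillard (2025) obtained sup-norm selection bounds for densities, with optimal results for piecewise polynomials on dyadic partitions. To our knowledge, neither the minimax risk nor the risk of penalized likelihood in these norms has been determined for the list of all equipartitions.

On this list three different rates arise, for the following reason. The knots $j/l$ are Farey fractions, and two of them can be about $L^{-2}$ apart. Moving a jump of height $\Delta$ from one to the other changes the expected log-likelihood by about $n\Delta^2/L^2$. A suitable test detects the change once it exceeds a constant. A comparison of maximized likelihoods detects it only when it exceeds their random fluctuation, which is of order $\sqrt L$. For BIC it must also exceed a difference of penalties of order $L\log n$. Table 1 gives the resulting orders.

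**Table 1.** Maximal squared sup-norm risk, truncated at 1, under the assumptions of Sec. II.A with $K$ fixed and $L\ge7$

| Procedure | Order of the risk | Uniformly consistent if and only if |
|---|---|---|
| Best estimator | $L^2/n$ | $L=o(n^{1/2})$ |
| Best nonrandom penalty | $L^{5/2}/n$ | $L=o(n^{2/5})$ |
| Akaike's criterion (AIC) | $L^3/n$ | $L=o(n^{1/3})$ |
| BIC | $L^3\log n/n$ | $L=o((n/\log n)^{1/3})$ |

For comparison, if $l\le\sqrt n$ is known, the risk is $O(l\log(2l)/n)$.

The minimax lower bound is elementary. The main work lies in the lower bound for all penalties and in the matching upper bounds. The latter lose no logarithmic factor, owing to an arithmetic property: a given piecewise polynomial can be nearly reproduced on only a few wrong equipartitions.

Secs. II.A and II.B describe the models and their properties. The estimators are defined in Sec. II.C and the results are stated in Sec. II.D. Sec. III contains the main proofs. Appendix I verifies the auxiliary properties, and Appendix II proves an expansion of the likelihood.

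**II. Statistical framework and results**

**A. The models and the risk.** We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying (1). The error $\epsilon\sim N(0,1)$ is independent of $X$, and $X$ has a density $f$ on $[0,1]$ with $0<f_-\le f\le f_+<\infty$. Fix $s,t\in\mathbb N$ and $B>0$.

The $l$th equipartition has *knots* $j/l$, $0\le j\le l$. Its *cells* are the intervals $[(j-1)/l,j/l)$, the last one being closed. Let $\mathcal V_l$ be the space of functions which are polynomials of degree less than $t$ on every cell. On each cell we expand in Legendre polynomials, transferred by an affine change of variable and hence bounded by 1. Let $\mathcal G_l\subset\mathcal V_l$ consist of the functions with all coefficients in $[-B,B]$. Define $\mathcal M_k$ like $\mathcal G_k$, with $s$ in place of $t$.

The model $\mathcal P_{kl}$ is given by $m\in\mathcal M_k$ and $\log\sigma^2\in\mathcal G_l$. To keep the truth away from the boundary, we take it from the submodel $\mathcal P^\circ_{kl}$ in which $B$ is replaced by $B/2$. With $\|\cdot\|_p$ denoting the norm of $\mathbb L_p[0,1]$, the maximal risk is

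$$\mathcal R_p(\hat\sigma^2)=\max_{k\le K,\ l\le L}\ \sup_{P\in\mathcal P^\circ_{kl}}E_P\|\hat\sigma^2-\sigma^2\|_p^2 .$$

Positive constants $c,C$ may change from line to line. They depend only on $s,t,B,f_\pm,p$ and the order of any moment considered, and in statements on penalized likelihood also on $K$. We assume that $n$ exceeds such a constant, and write $a\asymp b$ for $cb\le a\le Cb$. Functions in $\mathcal G_l$ are bounded by $tB$, so $|e^g-e^{g'}|\asymp|g-g'|$ for any two of them, whatever their partitions. We therefore pass freely between variances and their logarithms.

**B. Properties of the models.** Below, $Q$ is any polynomial of degree less than $\max(s,t)$. For an interval $I$, let $|I|$ be its length and $5I$ the concentric interval five times as long. Scaling and the equivalence of norms in finite dimension give

(C1) For $j\ge0$ and $r\ge1$, $\ |I|^j\sup_{5I}|Q^{(j)}|\le C(|I|^{-1}\int_I|Q|^r)^{1/r}$.

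Split the sample into its first $\lfloor n/2\rfloor$ observations and the rest. Call a half *regular* if its design points satisfy

$$cn|I|\sup_IQ^2\le\sum_{X_i\in I}Q^2(X_i)\le Cn|I|\sup_IQ^2 \tag{2}$$

for every $Q$ and every interval $I\subset[0,1]$ with $|I|\ge\log^2n/(4n)$. The design is *regular* if both halves are. In that case (2) also holds for the whole sample.

(C2) For suitable constants in (2), the design is regular with probability at least $1-n^{-2}$.

Distinct knots of the $l$th and $l'$th partitions are at least $1/(ll')$ apart. Hence (C1) and the inequality $\|d\|_p\le\|d\|_r^{r/p}\|d\|_\infty^{1-r/p}$ give

(C3) For $g\in\mathcal V_l$, $g'\in\mathcal V_{l'}$ and $1\le r\le p\le\infty$,
$$\|g-g'\|_p\le C(ll')^{1/r-1/p}\|g-g'\|_r .$$

The next property says that, for a given $g$, this bound is nearly attained for only a few $l'$.

(C4) Let $g\in\mathcal V_l$ and let $M\ge l$ be an integer. There is a permutation $\rho$ of $\{1,\dots,M\}$, depending only on $g$, $l$ and $M$, such that for all $l'\le M$, $g'\in\mathcal V_{l'}$ and $1\le r\le p\le\infty$,
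$$\|g-g'\|_p\le C\{M^2/\rho(l')\}^{1/r-1/p}\|g-g'\|_r .$$

Properties (C2) and (C4) are verified in Appendix I.

**C. Penalized likelihood and a selection rule based on tests.** A *penalty* is any nonrandom real function $\operatorname{pen}(k,l)$, possibly depending on $n$, $K$ and $L$. Let $(\hat k,\hat l,\hat m,\hat g)$ maximize the log-likelihood minus $\operatorname{pen}(k,l)$ over $k\le K$, $l\le L$, $m\in\mathcal M_k$ and $\log\sigma^2\in\mathcal G_l$. Put $\hat\sigma^2_{\rm pen}=e^{\hat g}$. All ties are broken measurably. For

$$\operatorname{pen}(k,l)=\tfrac12\lambda(sk+tl),\qquad\lambda\ge0,$$

we write $\hat\sigma^2_\lambda$. The value $\lambda=2$ gives AIC, and $\lambda=\log n$ gives the estimator of Ledwina and Mielniczuk (2010).

Our second estimator is built in three steps. First we remove the regression function, separately in each half of the sample. Let $I_1,\dots,I_J$ be the cells of the equipartition with $J=3\lceil n/\log^2n\rceil$. Let $\hat m_j^-$ and $\hat m_j^+$ be least squares polynomials of degree less than $s$ fitted on $I_{j-1}$ and on $I_{j+1}$. For $j=1$ use $I_2$ and $I_3$ instead, and for $j=J$ use $I_{J-2}$ and $I_{J-1}$. Set

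$$Z_i=\{Y_i-\hat m_j^-(X_i)\}\{Y_i-\hat m_j^+(X_i)\}\qquad\text{for }X_i\in I_j .$$

A knot of $m$ can bias only one of the two factors. Related cancellations of jumps appear in Müller and Stadtmüller (1999) and Hao et al. (2023), and products of separately fitted residuals in Newey and Robins (2018). The following is proved in Appendix I.

(C5) Let $P\in\mathcal P_{kl}$ with $k\le n/\log^2n$, and condition on the design of a regular half. For any numbers $a_i$ indexed by that half and any $x>0$, with probability at least $1-4e^{-x}$,
$$\Big|\sum_ia_i\{Z_i-\sigma^2(X_i)\}\Big|\le C\Big\{\Big(x\sum_ia_i^2\Big)^{1/2}+x\max_i|a_i|\Big\}.$$

Second, for each $l\le\sqrt n$ let $\hat g_l$ maximize $\sum_i\{Z_ig(X_i)-e^{g(X_i)}\}$ over $g\in\mathcal G_l$, the sum running over the first half. Put $\hat v_l=e^{\hat g_l}$.

Third, say that $l'$ *beats* $l$ if

$$\sum_i(\hat v_{l'}-\hat v_l)^3(X_i)\,\big\{Z_i-\tfrac12(\hat v_l+\hat v_{l'})(X_i)\big\}\ge0, \tag{3}$$

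the sum running over the second half. Every index beats itself, and of any two indices at least one beats the other. Let $\check l$ minimize

$$\operatorname{crit}(l)=\sqrt l+\max_{l'\text{ beats }l}\big(\sqrt n\,\|\hat v_{l'}-\hat v_l\|_4-\sqrt{l'}\big)_+$$

over $l\le\sqrt n$, and put $\check\sigma^2=\hat v_{\check l}$. This estimator does not depend on $K$, $L$, $p$ or $f$. Tests such as (3) come from Goldenshluger (2009); see also Baraud (2021). The form of the criterion follows Birgé (2006) and Goldenshluger and Lepski (2011).

**D. Main results.** The assumptions of Sec. II.A are in force throughout.

THEOREM 1. *Let $1\le p\le\infty$.*

(i) *If $L\le\sqrt n$, then for any $K$ every estimator satisfies*
$$\mathcal R_p(\hat\sigma^2)\ge c\,(L+L^{2-4/p})/n .$$

(ii) *Let $P\in\mathcal P^\circ_{kl}$ with $k\le n/\log^2n$ and $l\le\sqrt n$. Then $E_P\|\hat v_l-\sigma^2\|_p^2$ is at most $Cl/n$ for $p<\infty$, and at most $Cl\log(2l)/n$ for $p=\infty$.*

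(iii) *For the same $P$,*
$$E_P\|\check\sigma^2-\sigma^2\|_p^2\le C\,(l+l^{2-4/p})/n .$$

REMARK 1. Parts (i) and (iii) give the order of the minimax risk for $L\le\sqrt n$ and $K\le n/\log^2n$. A single estimator attains it for all these $K$ and $L$ and for all $p$. Part (ii) shows that the term $L^{2-4/p}$ is due to not knowing $l$.

THEOREM 2. *Let $K$ be fixed, $7\le L\le\sqrt n$ and $1\le p\le\infty$. For every penalty,*
$$\mathcal R_p(\hat\sigma^2_{\rm pen})\ge cL^{-4/p}\min(1,L^{5/2}/n).$$
*For $\hat\sigma^2_\lambda$ the same bound holds with $L^{5/2}$ replaced by*
$$H=L^{5/2}+|\lambda-1|L^3 .$$

THEOREM 3. *Let $K$ be fixed, $L\ge7$, $\lambda\ge0$ and $2<p\le\infty$. If $H\le n$, then*
$$\mathcal R_p(\hat\sigma^2_\lambda)\asymp(L+L^{-4/p}H)/n .$$

The constants in Theorems 2 and 3 do not depend on the penalty or on $\lambda$.

COROLLARY 1. *For fixed $K$ and all $L\ge7$,*
$$\inf_{\hat\sigma^2}\mathcal R_\infty(\hat\sigma^2)\asymp\min\Big(1,\frac{L^2}n\Big),\qquad\inf_{\rm pen}\mathcal R_\infty(\hat\sigma^2_{\rm pen})\asymp\min\Big(1,\frac{L^{5/2}}n\Big),$$
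*and $\mathcal R_\infty(\hat\sigma^2_\lambda)\asymp\min(1,H/n)$. In particular, the statements in Table 1 hold.*

COROLLARY 2. *Let $K$ be fixed, $2<p<\infty$, $L\to\infty$ and $L=o(n^{1/3})$. The bound $\mathcal R_p=O(L/n)$ is attained by some estimator if and only if $p\le4$, and by some penalty if and only if $p\le8/3$. It is attained by neither AIC nor BIC.*

REMARK 2. The exponent $5/2$ is attained at $\lambda=1$, the analogue of the minimal penalty of Birgé and Massart (2007). We use this value to show that Theorem 2 is sharp, and do not propose it for practice.

REMARK 3. The examples behind Theorem 2 have $m=0$ and a variance with a single jump. When $H\ge n$ and $L\le c\sqrt n$, the height of the jump is a fixed constant, and the proof shows that the rule defining $\hat\sigma_\lambda^2$ misses the only correct $l$ with probability bounded away from zero. So consistency of selection also fails to be uniform, even for jumps that do not shrink. This does not contradict the results of Ledwina and Mielniczuk (2010), which concern one fixed distribution.

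REMARK 4. For fixed $K$, the restricted likelihood estimator of Ledwina and Mielniczuk (2010) obeys the same bounds as $\hat\sigma^2_{\log n}$; see Sec. III.E. We do not treat penalized likelihood with growing $K$, finite $p$ with $L>\sqrt n$, or distributions outside the list.

**III. Proofs of the main results.** We write $m_0$, $v=\sigma^2$ and $g_0=\log v$ for the true functions. Our estimators are bounded, so by (C2) irregular designs add at most $Cn^{-2}$ to their risks.

**A. Proof of Theorem 1.** (i) Take $m_0=0$. The Kullback–Leibler distance between the laws of the sample under two admissible log-variances $g$ and $g'$ is at most $Cn\|g-g'\|_2^2$.

Consider first the $2^L$ functions equal to $0$ or $\Delta$ on each cell of the $L$th partition, where $\Delta^2=cL/n$. For small $c$, two of them that differ on one cell give distance at most 1. Assouad's lemma (Tsybakov (2009), Ch. 2) shows that the maximal expected $\mathbb L_1$ error is at least $c\Delta$. Hence $\mathcal R_p\ge cL/n$.

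For $L\ge2$, compare next $\Delta\mathbf 1_{[0,1/L)}$ with the function in $\mathcal V_{L-1}$ equal to $\Delta$ on the first cell and to 0 elsewhere. Now take $\Delta^2=cL^2/n$. The two functions differ on an interval of length $1/\{L(L-1)\}$. The Kullback–Leibler distance is again at most 1, while the $\mathbb L_p$ distance between the variances is at least $c\Delta L^{-2/p}$. Le Cam's two-point bound gives $\mathcal R_p\ge cL^{2-4/p}/n$.

(ii) Condition on a regular design of the first half and put $u=\hat g_l-g_0$. The maximization separates over the cells $S$. Comparing $\hat g_l$ with $g_0$ gives

$$\sum_{X_i\in S}v(X_i)\{e^{u(X_i)}-1-u(X_i)\}\le\sum_{X_i\in S}\{Z_i-v(X_i)\}u(X_i).$$

By (2), the left side is at least $c(n/l)\sup_Su^2$. On the right, expand $u$ in Legendre polynomials, with coefficients at most $C\sup_S|u|$, and apply (C5) to each of them. For $x\le n/l$ we obtain

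$$P\big(\sup_S|u|>C\sqrt{xl/n}\big)\le Ce^{-x}. \tag{4}$$

For $x>n/l$ this holds because $u$ is bounded. Integration gives

$$E\|\hat v_l-v\|_r^r\le C(l/n)^{r/2},\qquad1\le r<\infty. \tag{5}$$

This settles $p<\infty$. A union bound over the $l$ cells in (4) settles $p=\infty$.

(iii) Condition on all observations of a regular first half. Fix $l'$, put $d=\hat v_{l'}-\hat v_l$ and $A=4f_+/f_-$, and suppose that $\|d\|_4>A\|\hat v_l-v\|_4$. We claim that

$$P(l'\text{ beats }l,\text{ the second half is regular})\le Ce^{-cx},\qquad x=n\|d\|_4^4/\|d\|_\infty^2 . \tag{6}$$

The statistic in (3) equals

$$\sum_iF(X_i)+\sum_id^3(X_i)\{Z_i-v(X_i)\},\qquad F=d^3(v-\hat v_l)-d^4/2 .$$

Hölder's inequality gives

$$EF(X)\le f_+\|d\|_4^3\|v-\hat v_l\|_4-\tfrac12f_-\|d\|_4^4\le-\tfrac14f_-\|d\|_4^4 .$$

Both $|F|$ and $d^4$ are at most $C|d|^3$. They are thus bounded by $C\|d\|_\infty^2$ and have second moments at most $C\|d\|_\infty^2\|d\|_4^4$. By Bernstein's inequality, outside an event of probability $2e^{-cx}$,

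$$\sum_iF(X_i)\le-cn\|d\|_4^4,\qquad\sum_id^6(X_i)\le\|d\|_\infty^2\sum_id^4(X_i)\le Cn\|d\|_\infty^2\|d\|_4^4 .$$

For a regular design with these properties, apply (C5) with $a_i=d^3(X_i)$ and with $\theta x$ in place of $x$. It bounds the second sum in the statistic by $C(\sqrt\theta+\theta)n\|d\|_4^4$. For a small constant $\theta$ the statistic is then negative, which proves (6).

Put $\tau=\operatorname{crit}(l)$ and $\omega=\sqrt{n/l}\,\|\hat v_l-v\|_4$, and let $y\ge\max(1,A\omega)$. If $\tau>(1+y)\sqrt l$, then $l$ is beaten by some $l'$ with

$$\sqrt n\|d\|_4>y\sqrt l+\sqrt{l'} .$$

The bound (6) applies to each such $l'$. Let $j\ge0$ be the least integer with $l'\le M=2^jl$. Then $n\|d\|_4^2\ge(y^2l+M)/2$. Let $\rho_j$ be the permutation given by (C4) for $\hat g_l$ and $M$. By (C3) and (C4),

$$\|d\|_4^2/\|d\|_\infty^2\ge c\big\{(lM)^{-1/2}+\rho_j(l')^{1/2}/M\big\}.$$

Therefore

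$$x\ge c\big\{y^22^{-j/2}+2^{j/2}+\rho_j(l')^{1/2}\big\}\ge c\big\{y+2^{j/2}+\rho_j(l')^{1/2}\big\}.$$

The pair $(j,\rho_j(l'))$ determines $l'$. Summing (6) over these pairs gives

$$P\big(\tau>(1+y)\sqrt l,\text{ the second half is regular}\big)\le Ce^{-cy}.$$

Together with (5), this shows that on the event of a regular design both $\omega$ and $\tau/\sqrt l$ have bounded moments of every order.

Since $\operatorname{crit}(\check l)\le\tau$, we have $l,\check l\le\tau^2$. One of $l,\check l$ beats the other, so the definition of the criterion gives $\sqrt n\|\hat v_{\check l}-\hat v_l\|_4\le2\tau$. Thus

$$\sqrt n\,\|\check\sigma^2-v\|_4\le2\tau+\omega\sqrt l,$$

which proves (iii) for $p\le4$. For $p>4$, (C3) gives $\|\check\sigma^2-v\|_p\le C\tau^{1-4/p}\|\check\sigma^2-v\|_4$, and the moment bounds finish the proof. ∎

**B. An expansion of the likelihood.** Let $K$ be fixed and $l\le\sqrt n$, and condition on a regular design. We identify a function with the vector of its values at the design points. Write $|u|_n^2=\sum_iu^2(X_i)$, and $|u|_S^2$ for the same sum over a cell $S$. Let $\Pi_l$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal V_l$. It has rank $tl$ by (2). Set

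$$\xi_i=\epsilon_i^2-1,\qquad\chi_l=\tfrac14|\Pi_l\xi|_n^2,\qquad g_l=\Pi_lg_0,\qquad b_l=g_0-g_l .$$

Then $E\chi_l=tl/2$, and (2) gives $\|g_l\|_\infty\le C\|g_0\|_\infty$. Let $\ell(m,g)$ be the log-likelihood at $(m,g)$ minus its value at $(m_0,g_0)$. Let $\mathcal M$ be the linear span of $\mathcal M_1,\dots,\mathcal M_K$.

LEMMA 1. *Let the true distribution belong to any model on the list. There are independent variables $W_S\ge1$, indexed by the cells of the $l$th partition, and a variable $R_l\ge0$, such that for every $r\ge1$*
$$EW_S^r\le C,\qquad(ER_l^r)^{1/r}\le C(1+l^{3/2}/\sqrt n),$$
*and the following hold with a constant $C_1$.*

(a) *For all $m\in\mathcal M$ and $g\in\mathcal G_l$, with $u=g-g_l$,*
$$\ell(m,g)\le\chi_l+R_l-c|b_l|_n^2-c\sum_S|u|_S^2\,\mathbf 1\{|u|_S>C_1W_S\}.$$

(b) *If the coefficients of $g_l$ lie in $[-B/2,B/2]$, then*
$$\max_{g\in\mathcal G_l}\ell(m_0,g)\ge\chi_l-R_l-C|b_l|_n^2 .$$

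The proof is in Appendix II. We also use the inequalities of Whittle (1960). For a vector $\zeta$ of independent centred variables with bounded moments of all orders, and for $r\ge2$, they state that

$$E|a^T\zeta|^r\le C|a|_n^r,\qquad E|\zeta^TA\zeta-E\zeta^TA\zeta|^r\le C\|A\|_{\rm HS}^r, \tag{7}$$

where $\|A\|_{\rm HS}^2=\sum_{i,j}A_{ij}^2$.

**C. Proof of Theorem 2.** Put $q=\lfloor(L-1)/3\rfloor\ge2$ and

$$l_1=3q+1,\qquad l_2=2q+1,\qquad x_1=3/l_1,\qquad x_2=2/l_2 .$$

Both fractions are in lowest terms, $L/2<l_2<l_1\le L$, and $x_1-x_2=1/(l_1l_2)$. Define

$$\pi(l)=\min_{k\le K}\operatorname{pen}(k,l),\qquad\kappa=\pi(l_1)-\pi(l_2)-tq/2,\qquad U=\sqrt L+|\kappa| .$$

For $\hat\sigma^2_\lambda$ we have $\kappa=(\lambda-1)tq/2$. It therefore suffices to prove

$$\mathcal R_p(\hat\sigma^2_{\rm pen})\ge cL^{-4/p}\min(1,L^2U/n). \tag{8}$$

Let $\eta>0$ be a small constant, chosen below. If $U\le1/\eta$ or $L\ge\eta\sqrt n$, then (8) follows from Theorem 1(i). Assume that neither holds.

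Condition on a regular design and consider $D=\chi_{l_1}-\chi_{l_2}-tq/2$. This is a centred quadratic form in $\xi$ with matrix $A=(\Pi_{l_1}-\Pi_{l_2})/4$. Since $0\le\operatorname{tr}\Pi_{l_1}\Pi_{l_2}\le tl_2$, we have $tq\le16\|A\|_{\rm HS}^2\le2tL$. Hence

$$ED^2=8\sum_{i\ne j}A_{ij}^2+56\sum_iA_{ii}^2\ge cL,$$

while $ED^4\le CL^2$ by (7). Hölder's inequality gives

$$ED_+=ED_-=\tfrac12E|D|\ge\tfrac12(ED^2)^{3/2}(ED^4)^{-1/2}\ge c\sqrt L .$$

The Paley–Zygmund inequality, applied to $D_+$ and $D_-$, yields a constant $c_0\in(0,1)$ with

$$P(D\ge c_0\sqrt L)\ge c_0,\qquad P(D\le-c_0\sqrt L)\ge c_0 . \tag{9}$$

Suppose that $\kappa\ge0$. If $\kappa<0$, exchange the indices 1 and 2 in what follows, which changes the signs of $D$ and $\kappa$. Take

$$m_0=0,\qquad g_0=\Delta\mathbf 1_{[0,x_1)},\qquad\Delta^2=\eta\min(1,L^2U/n).$$

For small $\eta$ this distribution lies in $\mathcal P^\circ_{1l_1}$, and Lemma 1(b) applies to $l_2$. Moreover,

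$$|b_{l_2}|_n^2\le|g_0-\Delta\mathbf 1_{[0,x_2)}|_n^2,$$

and the unconditional mean of the right side is at most $f_+n\Delta^2/(l_1l_2)\le C\eta U$.

The function $m_0=0$ belongs to every $\mathcal M_k$. By Lemma 1, on a regular design the event $\hat l=l_1$ therefore implies

$$\chi_{l_1}+R_{l_1}-\pi(l_1)\ge\chi_{l_2}-R_{l_2}-C|b_{l_2}|_n^2-\pi(l_2).$$

If in addition $D\le-c_0\sqrt L$, then

$$R_{l_1}+R_{l_2}+C|b_{l_2}|_n^2\ge\kappa-D\ge c_0U. \tag{10}$$

On the event of a regular design, the left side of (10) has expectation at most $C(1+L^{3/2}/\sqrt n+\eta U)\le C\eta U$. For small $\eta$, Markov's inequality bounds the probability of (10) on that event by $c_0/4$. Now (9) and (C2) give $P(\hat l\ne l_1)\ge c_0/2$.

The only multiple of $l_1$ not exceeding $L$ is $l_1$. So if $\hat l\ne l_1$, then $x_1$ is not a knot of the selected partition, and its distance from those knots is at least $L^{-2}$. Thus $\hat g$ is a single polynomial on $(x_1-L^{-2},x_1+L^{-2})$. The function $\mathbf 1_{(-1,0)}$ has positive $\mathbb L_p(-1,1)$ distance from the polynomials of degree less than $t$. Scaling gives $\|\hat g-g_0\|_p\ge c\Delta L^{-2/p}$, and (8) follows. ∎

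**D. Proof of Theorem 3.** The condition $H\le n$ implies $L\le n^{2/5}$. The lower bound follows from Theorems 1(i) and 2.

For the upper bound, put $U=H/L^2\ge1$ and assume first that $2<p\le4$. Let $P\in\mathcal P^\circ_{k_0l_0}$ and condition on a regular design. Write $\hat g-g_{\hat l}=u'+u''$, where $u'$ is the restriction of this difference to the cells with $|\hat g-g_{\hat l}|_S\le C_1W_S$.

Apply Lemma 1(a) to the selected model, and Lemma 1(b) to the true one, for which $b_{l_0}=0$. Comparing the penalized likelihoods and writing $D_l=\chi_l-tl/2$, we get

$$c(|b_{\hat l}|_n^2+|u''|_n^2)\le D_{\hat l}-D_{l_0}+R_{\hat l}+R_{l_0}+\tfrac12|\lambda-1|tL+\tfrac12\lambda sK\le CUT_{\hat l}, \tag{11}$$

where

$$T_l=1+L^{-1/2}(|D_l|+|D_{l_0}|+R_l+R_{l_0}).$$

By (7) and Lemma 1, each $T_l$ has bounded moments of every order.

Let $d=u''-b_{\hat l}$, so that $\hat g-g_0=u'+d$. The function $d$ is a polynomial on each cell of the common refinement of the partitions $\hat l$ and $l_0$. These cells have length at least $n^{-4/5}$, so (2) and (11) give $n\|d\|_2^2\le CUT_{\hat l}$. Also, $d$ is the difference of an element of $\mathcal V_{\hat l}$ and $g_0$. Property (C4), for $g_0$ and $M=L$, therefore yields

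$$\|d\|_p^2\le C\,\frac{L^{2-4/p}U}{n}\,\max_{l\le L}\rho(l)^{-(1-2/p)}T_l .$$

The permutation $\rho$ is nonrandom. With $r=2/(1-2/p)$, the expected maximum is at most $(\sum_l\rho(l)^{-2}ET_l^r)^{1/r}\le C$. Hence $E\|d\|_p^2\le CL^{-4/p}H/n$.

Next, (2) gives $\sup_S|u'|\le CW_S(\hat l/n)^{1/2}$. As $p>2$, it follows that

$$\|u'\|_p^p\le C(L/n)^{p/2}\max_{l\le L}V_l,\qquad V_l=L^{-1}\sum_SW_S^p,$$

where the sum runs over the cells of the $l$th partition. We have $EV_l\le C$, and $\operatorname{Var}V_l\le C/L$ by independence. Thus

$$E\max_lV_l\le C+\Big(\sum_l\operatorname{Var}V_l\Big)^{1/2}\le C .$$

By Jensen's inequality $E\|u'\|_p^2\le CL/n$. This proves the theorem for $p\le4$.

For $p>4$, (C3) and the case $p=4$ give

$$E\|\hat g-g_0\|_p^2\le CL^{1-4/p}(L+LU)/n\le CL^{-4/p}H/n .\qquad∎$$

**E. Proofs of Corollaries 1 and 2 and of Remark 4.** If $L>\sqrt n$, Theorem 1(i) applied with $\lfloor\sqrt n\rfloor$ shows that every estimator has $\mathcal R_\infty\ge c$. Our estimators always have $\mathcal R_\infty\le C$. The remaining cases of Corollary 1 are Theorems 1–3 with $p=\infty$, where $\lambda=1$ gives the upper bound for the best penalty. Corollary 2 follows from the same theorems on comparing the exponents $2-4/p$, $5/2-4/p$ and $3-4/p$ with 1.

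For Remark 4, let $\mathcal X$ be the regression matrix of $\mathcal M_k$ and $\Sigma$ the diagonal matrix of the values $e^{g(X_i)}$. Up to a term depending only on the design, the restricted log-likelihood equals the log-likelihood maximized over unrestricted regression coefficients, plus

$$\tfrac12\{sk\log2\pi+\log\det\mathcal X^T\mathcal X-\log\det\mathcal X^T\Sigma^{-1}\mathcal X\}.$$

This quantity is bounded for fixed $K$, since the diagonal of $\Sigma$ lies in $[c,C]$. It can be absorbed in $R_l$, and Lemma 1(a) allows unrestricted $m\in\mathcal M$. The penalty of that estimator is $\frac12tl\log(n-sk)$. It gives $U\asymp L\log n$ in Sec. III.C, and contributes at most $CL\log n$ to (11). Both proofs thus apply. ∎

**Appendix I. Verification of (C2), (C4) and (C5).** To check (C2), cut $[0,1]$ into $\lceil n/\log^{3/2}n\rceil$ equal parts. By Chernoff's bound, outside an event of probability $Cn\exp(-c\log^{3/2}n)$, every part contains between $c\log^{3/2}n$ and $C\log^{3/2}n$ points of each half. This gives the upper bound in (2). By (C1) with $j=1$, we have $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of $I$ of length $c|I|$. This subinterval is much longer than one part, which gives the lower bound.

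In (C4) it is enough to treat $p=\infty$, by the interpolation inequality used for (C3). Fix $0\le j<t$. List the interior knots of the $l$th partition as $x_1,\dots,x_{l-1}$, in nonincreasing order of the absolute jump of $g^{(j)}$. If $l\nmid l'$, let $y_j(l')$ be the first of them that is not a knot of the $l'$th partition, and let $\delta_j(l')$ be its distance from the knots of that partition. Put

$$\delta(l')=\min\{1/M,\delta_0(l'),\dots,\delta_{t-1}(l')\},$$

and put $\delta(l')=1/M$ if $l\mid l'$. We first show that

$$\#\{l'\le M:\delta(l')\le z/M^2\}\le8tz,\qquad0<z\le M. \tag{12}$$

This is trivial for $z=M$. For $z<M$, it suffices to show for each $j$ that at most $8z$ indices satisfy $\delta_j(l')\le z/M^2$.

Let $q_0=1$, and let $q_i$ be the least common denominator of $x_1,\dots,x_i$. Then $y_j(l')=x_i$ exactly when $q_{i-1}\mid l'$ and $q_i\nmid l'$. In that case $b=q_i/q_{i-1}\ge2$, and $q_{i-1}x_i=a/b$ with $a$ coprime to $b$. Write $l'=\nu q_{i-1}$.

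If $\delta_j(l')\le z/M^2$, then the distance from $l'x_i=\nu a/b$ to the nearest integer is positive and at most $z/M$. This confines $\nu$ to at most $2zb/M$ residue classes modulo $b$. Each class contains at most $M/q_i+1\le2M/q_i$ values $\nu\le M/q_{i-1}$, because $q_i\le l\le M$. So the index $i$ accounts for at most $4z/q_{i-1}$ values of $l'$. Along the indices $i$ that occur, $q_{i-1}$ at least doubles. The total is at most $8z$, which proves (12).

Let $\rho$ rank the indices $l'\le M$ by increasing $\delta(l')$. By (12), $\delta(l')\ge\rho(l')/(8tM^2)$. With $d=g-g'$ and $\delta=\delta(l')$, it remains to show that

$$\|d\|_\infty\le C\Lambda,\qquad\Lambda=\delta^{-1/r}\|d\|_r .$$

On each of the two open intervals of length $\delta$ adjacent to $y_j(l')$, the function $d$ is a polynomial. By (C1), the jump of $d^{(j)}$ at $y_j(l')$ is at most $C\delta^{-j}\Lambda$ in absolute value. This jump equals that of $g^{(j)}$. By the choice of $y_j(l')$, the same bound holds at every knot of the $l$th partition that is not a knot of the $l'$th.

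Every cell of the $l'$th partition is covered by subintervals $I$ of length $\delta$. The interior of such an $I$ contains at most one knot $y$ of the $l$th partition. If it contains none, (C1) gives $|d|\le C\Lambda$ there. Otherwise $d$ equals a polynomial $Q$ on the longer side of $y$, and $\sup_I|Q|\le C\Lambda$ by (C1). On the shorter side, Taylor's formula and the bounds on the jumps give

$$|d(x)-Q(x)|\le\sum_{j<t}C\delta^{-j}\Lambda|x-y|^j\le C\Lambda .$$

This proves (C4).

Now we verify (C5). The two vectors of residuals defining the $Z_i$ are $A^-Y$ and $A^+Y$, for matrices $A^\pm$ depending only on the design. If $Q$ is fitted to data $y$ on a cell $I'$ and evaluated on $I_j\subset5I'$, then (C1) and (2) give

$$\sum_{X_i\in I_j}Q^2(X_i)\le C\frac nJ\sup_{5I'}Q^2\le C\sum_{X_i\in I'}Q^2(X_i)\le C\sum_{X_i\in I'}y_i^2 .$$

Each $I'$ serves at most three cells, so the operator norms of $A^\pm$ are bounded. The same inequalities show that the entries of $A^\pm m_0$ are bounded.

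Three consecutive cells have total length $3/J\le1/k$, so the interior of their union contains at most one knot of $m_0$. It contains none if they are the first three or the last three. Hence, for every $i$, one of the two cells used for fitting lies in the same cell of the $k$th partition as $X_i$. It follows that

$$(A^-m_0)_i(A^+m_0)_i=0 .$$

The three cells involved are disjoint, so the two residuals have covariance $v(X_i)$. Thus $EZ_i=v(X_i)$, and

$$\sum_ia_i\{Z_i-v(X_i)\}=\epsilon^TG\epsilon-\operatorname{tr}G+w^T\epsilon .$$

Here $G=\Sigma^{1/2}(A^-)^T\operatorname{diag}(a_i)A^+\Sigma^{1/2}$ with $\Sigma=\operatorname{diag}(v(X_i))$. The bounds above give $\|G\|_{\rm HS}+|w|_n\le C|a|_n$ and $\|G\|_{\rm op}\le C\max_i|a_i|$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that

$$|\epsilon^TG\epsilon-\operatorname{tr}G|\le C(\sqrt x\|G\|_{\rm HS}+x\|G\|_{\rm op})$$

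with probability at least $1-2e^{-x}$. Together with the normal tail bound for $w^T\epsilon$, this proves (C5).

**Appendix II. Proof of Lemma 1.** Put $N=n/l$, $b=b_l$, $h=g-g_0=u-b$, $\mu=(m-m_0)/\sigma$ and $\phi(x)=e^{-x}-1+x$. A subscript $i$ on these functions denotes evaluation at $X_i$. The functions $u$ and $b$ are bounded by a constant. Direct calculation gives

$$2\ell(m,g)=\sum_i\xi_i(1-e^{-h_i})-\sum_i\phi(h_i)+\sum_ie^{-h_i}(2\epsilon_i\mu_i-\mu_i^2). \tag{13}$$

On a cell $S$ write $\alpha_S=|u|_S$ and $\beta_S=|b|_S$. Both are at most $C\sqrt N$. Fix a basis $(\psi_j)$ of $\mathcal M$ and put $\zeta_{ij}=\epsilon_ie^{b_i}\psi_j(X_i)/\sigma(X_i)$.

Arrange the design points of $S$ in increasing order. Let $W_S$ be 1 plus the largest absolute partial sum of any of the sequences

$$\xi_i/\sqrt N,\qquad\xi_i(e^{b_i}-1)/\beta_S,\qquad\zeta_{ij}/\sqrt N,$$

with $0/0=0$. Let $W_0$ be the largest of $|\sum_i\xi_i(1-e^{b_i})|/|b|_n$ and the numbers $|\sum_i\zeta_{ij}|/\sqrt n$, these sums running over the whole sample. By (7) and Doob's maximal inequality, all these variables have bounded moments of every order. The $W_S$ are independent. We shall take

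$$R_l=CW_0^2+CN^{-1/2}\sum_SW_S^4,$$

which has the required moments by Minkowski's inequality. We treat the three sums in (13) in turn.

*The first sum.* We have

$$1-e^{-h}=(1-e^b)+u-\phi(u)+(e^b-1)(1-e^{-u}).$$

The term $1-e^b$ contributes at most $W_0|b|_n$ in absolute value. By (C1) and (2), the supremum plus the total variation on $S$ is at most $C\alpha_S/\sqrt N$ for $u$ and for $1-e^{-u}$, and at most $C\alpha_S^2/N$ for $\phi(u)$. Summation by parts shows that the other terms contribute $\sum_{X_i\in S}\xi_iu_i+\mathcal E_S$ on $S$, where

$$\Big|\sum_{X_i\in S}\xi_iu_i\Big|\le CW_S\alpha_S,\qquad|\mathcal E_S|\le CW_S\alpha_S(\alpha_S+\beta_S)/\sqrt N. \tag{14}$$

The first bound holds for every polynomial $u$ of degree less than $t$, so $|\Pi_l\xi|_S\le CW_S$.

*The second sum.* On bounded sets, Taylor's formula gives $\phi(u-b)=\phi(u)-\phi'(u)b+\vartheta b^2$ with $c\le\vartheta\le C$. Also $\phi(u)=u^2/2+O(|u|^3)$ and $\phi'(u)=u+O(u^2)$. The resulting term $O(u^2|b|)$ is at most $\vartheta b^2/2+C|u|^3$. Since $\sum_{X_i\in S}u_ib_i=0$, we obtain

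$$c\beta_S^2-\frac{C\alpha_S^3}{\sqrt N}\le\sum_{X_i\in S}\phi(h_i)-\frac{\alpha_S^2}2\le C\beta_S^2+\frac{C\alpha_S^3}{\sqrt N}. \tag{15}$$

The same orthogonality and $\phi(h)\ge ch^2$ give

$$\sum_{X_i\in S}\phi(h_i)\ge c(\alpha_S^2+\beta_S^2). \tag{16}$$

*The third sum.* Write $m-m_0=\sum_j\gamma_j\psi_j$. Applying (2) on the cells of the common refinement of the first $K$ partitions gives $\sum_ie^{-h_i}\mu_i^2\ge cn\sum_j\gamma_j^2$. Maximizing over $\gamma$, we see that the third sum is at most $Cn^{-1}\sum_j(\sum_i\zeta_{ij}e^{-u_i})^2$. Summation by parts gives

$$\Big|\sum_i\zeta_{ij}e^{-u_i}\Big|\le W_0\sqrt n+C\sum_SW_S\alpha_S .$$

By the Cauchy–Schwarz inequality, the third sum is therefore at most

$$CW_0^2+C\sum_SW_S^2\alpha_S^2/N .$$

To prove (a), combine these bounds as $2\ell(m,g)\le W_0|b|_n+CW_0^2+\sum_S\Gamma_S$, where

$$\Gamma_S=\sum_{X_i\in S}\{\xi_iu_i-\phi(h_i)\}+\mathcal E_S+CW_S^2\alpha_S^2/N .$$

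By (14) and (16), $\Gamma_S\le CW_S\alpha_S+CW_S^2-c(\alpha_S^2+\beta_S^2)$. For a large enough $C_1$ this gives

$$\Gamma_S\le-c(\alpha_S^2+\beta_S^2)\qquad\text{if }\alpha_S>C_1W_S .$$

If $\alpha_S\le C_1W_S$, use (14), (15) and the inequality $\sum_{X_i\in S}\xi_iu_i-\alpha_S^2/2\le|\Pi_l\xi|_S^2/2$. Absorbing the term $CW_S^2\beta_S/\sqrt N$ by the inequality between the arithmetic and geometric means, we get

$$\Gamma_S\le\tfrac12|\Pi_l\xi|_S^2-c\beta_S^2+CW_S^4/\sqrt N .$$

Summing over $S$ and absorbing $W_0|b|_n$ in the same way proves (a).

To prove (b), take $m=m_0$, so that the third sum vanishes. Put $u=\Pi_l\xi$ on the cells with $W_S\le\theta\sqrt N$, and $u=0$ on the others. Then $\|u\|_\infty\le C\theta$, so $g_l+u\in\mathcal G_l$ for a small constant $\theta$. Apart from the term $1-e^b$, a cell of the first kind contributes to (13) at least

$$\tfrac12|\Pi_l\xi|_S^2-C\beta_S^2-CW_S^4/\sqrt N, \tag{17}$$

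by (14) and (15). A cell of the second kind contributes at least $-C\beta_S^2$. On such a cell $|\Pi_l\xi|_S^2\le CW_S^2\le CW_S^3/\sqrt N$, so (17) is again a lower bound. Summing over $S$ and subtracting $W_0|b|_n\le W_0^2+|b|_n^2$ proves (b). ∎
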